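# Coresets for Dictionaries beyond Sensitivity Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dictionary learning seeks $k$ atoms such that each input signal is close to a combination of $s$ of them. A coreset is a small weighted subset of the signals that preserves the cost of every candidate dictionary up to a factor $1\pm\varepsilon$. Feldman, Feigin and Sochen gave the size bound $O(dk\alpha^2/\varepsilon^2)$, where $d$ is the dimension and $\alpha$ measures the quality of an initial dictionary. Later sampling bounds improve on this but retain the product $\alpha/\varepsilon^2$.

We remove this product. For $2\le s\le k$ and every $\eta>0$, we construct coresets of size
$$O(ks\ln^3k)\,\varepsilon^{-2}+O_{k,\eta}\big((\alpha\,\varepsilon^{-2+2/s})^{1+\eta}\big)$$
in every dimension. For $k\ge4s$, $\alpha\ge5$ and small $\varepsilon$, we prove the lower bound $\Omega(ks\,\varepsilon^{-2})+\Omega_s(\alpha\,\varepsilon^{-2+2/s})$.

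**Key words:** Sparsity, dictionary learning, coresets, discrepancy

## 1 Introduction

A sparse model describes each signal by a few atoms from a shared dictionary. Algorithms that learn the dictionary, such as K-SVD [1], pass over the signals many times. It is therefore useful to know how many signals must be kept.

Let $Y$ be a finite multiset in $\mathbb R^d$. For a dictionary $D\in\mathbb R^{d\times k}$ and a sparsity $s$, put
$$\mathrm{err}(y,D)=\min_{\|x\|_0\le s}\|y-Dx\|^2,\qquad \mathrm{cost}(Y,D)=\sum_{y\in Y}\mathrm{err}(y,D).$$
An *$\varepsilon$-coreset* for a family $\mathcal D$ of dictionaries is a subset of $Y$ with nonnegative weights whose weighted cost is $(1\pm\varepsilon)\,\mathrm{cost}(Y,D)$ for all $D\in\mathcal D$.

Feldman, Feigin and Sochen [10] assume an initial dictionary $D_0$, with any number of atoms, such that every $D\in\mathcal D$ satisfies

(i) $\mathrm{cost}(Y,D_0)\le\alpha\,\mathrm{cost}(Y,D)$;

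(ii) $\mathrm{err}(y,D)\le\mathrm{err}(y,D_0)$ for all $y\in Y$.

Their main theorem states that $O(dk\alpha^2\ln(1/\delta)/\varepsilon^2)$ independent samples form an $\varepsilon$-coreset with probability $1-\delta$. This paper asks for the smallest possible size.

## 2 Our contribution

We use a weaker hypothesis than (i) and (ii). We are given $\alpha\ge1$ and numbers $\sigma(y)\ge0$ with
$$\sum_{y\in Y}\sigma(y)\le\alpha,\qquad \mathrm{err}(y,D)\le\sigma(y)\,\mathrm{cost}(Y,D)\quad(y\in Y,\ D\in\mathcal D).\tag{1}$$
In other words, the total sensitivity is at most $\alpha$. Under (i) and (ii), take $\sigma(y)=\alpha\,\mathrm{err}(y,D_0)/\mathrm{cost}(Y,D_0)$.

Theorem 1 gives coresets of size
$$C\,\frac{ks\ln^3k}{\varepsilon^2}+C_{k,\eta}\big(\alpha\,\varepsilon^{-2+2/s}\big)^{1+\eta},\tag{2}$$
where $C$ is an absolute constant. The coefficient of $\varepsilon^{-2}$ does not involve $\alpha$, $d$, $|Y|$ or $\ln(1/\varepsilon)$. For example, with $s=2$ and fixed $k$, the size is $O(\varepsilon^{-2}+(\alpha/\varepsilon)^{1+\eta})$, whereas independent importance sampling needs $\Omega(\alpha/\varepsilon^2)$ draws.

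Theorem 2 shows that both terms are necessary, even under (i) and (ii). The first is optimal up to $\ln^3k$, and the exponents in the second are optimal up to $\eta$.

The constant $C_{k,\eta}$ is very large. The gain over sampling is therefore asymptotic in $1/\varepsilon$, and we do not claim a practical algorithm.

## 3 Dictionaries, projective clustering and discrepancy

**Sampling.** The analysis in [10] uses the framework of Feldman and Langberg [11]. Braverman, Feldman and Lang [3] improved that framework to $O(v\alpha\ln(2\alpha)/\varepsilon^2)$ samples, where $v$ is a pseudo-dimension. The reduction of Feldman, Schmidt and Sohler [12] replaces $d$ by $O(k/\varepsilon^2)$, if the coreset may store an additive constant. Generalization bounds for dictionaries and subspaces [4, 14, 23] concern independent samples and additive error. To our knowledge, every previous bound under (1) that covers all dimensions contains the product $\alpha/\varepsilon^2$.

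**Projective clustering.** A dictionary defines $\binom ks$ subspaces. For bounded integer inputs, the total sensitivity of subspace clustering is bounded in [22, 24], building on Edwards and Varadarajan [8]. Dexter et al. [6] applied such coresets to dictionaries. Sensitivity bounds of this kind supply (1), so Theorem 1 can replace the sampling step that follows them. We borrow the projection onto a good solution from [24], and the recursive choice of pivots in Lemma 1 is inspired by [8].

**Discrepancy.** Repeated halving and orders with few crossings are classical ways to improve on sampling in fixed dimension [5, 19]. Relative-error versions for special set systems are due to Har-Peled and Sharir [15] and Ezra [9]. Karnin and Liberty [18] balanced tensor powers to obtain coresets for analytic losses, an idea we use in Lemma 2.

**Lower bounds.** Our constructions use the subset-sum codes of Graham and Sloane [13] and Beck's Fourier method (see [19]). Activating one of many separated copies of an instance is standard in clustering lower bounds; see Hu et al. [17].

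## 4 Coresets for dictionaries: notation and tools

Throughout, $2\le s\le k$ and $K=\binom ks$. The letter $C$ denotes absolute constants, and every factor $n^{o(1)}$ depends only on $n$ and $k$. Padding with zeros, we assume $d\ge2k$. For a set $S$ of $s$ atoms, $P_S$ is the orthogonal projection onto their span, and $P_S^\perp=I-P_S$.

**A reference solution.** Let $W$ be the best-fitting $k$-dimensional linear subspace for $Y$. Choose $s$-dimensional subspaces $V_1,\dots,V_K\subseteq W$ that minimize the sum of squared distances from $Y$ to their union. Write $y=p_y+r_y$, where $p_y$ is a nearest point of the union, and put $\Delta=\frac12\sum_y\|r_y\|^2$.

Projecting the $K$ subspaces of any $D\in\mathbb R^{d\times k}$ onto $W$ shows that
$$2\Delta\le\sum_y\mathrm{dist}(y,W)^2+\mathrm{cost}(Y,D)\le2\,\mathrm{cost}(Y,D).\tag{3}$$

**Known results.** A random variable $X$ is *$\xi$-subgaussian* if $\mathbb Ee^{\lambda X}\le e^{\lambda^2\xi^2/2}$ for all $\lambda$. For a pseudometric space $(T,\mathsf d)$, let
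$$\gamma_2(T,\mathsf d)=\inf\ \sup_{x\in T}\sum_{t\ge0}2^{t/2}\,\mathsf d(x,T_t),$$
where the infimum is over subsets $T_t\subseteq T$ with $|T_0|=1$ and $|T_t|\le2^{2^t}$.

*Fact 1* [5]. Any $t$ vectors in $\mathbb R^{m+1}$, $m\ge1$, can be ordered so that, for every quadratic form $Q$, the truth value of $Q>0$ changes $O_m(t^{1-1/m}\ln^2(2t))$ times along the order. This is the spanning path theorem. It applies because $j$ quadratic forms have $O_m(j^m)$ sign patterns on projective $m$-space.

*Fact 2* [20]. The minimum of at most $K$ variables in $[-1,1]$ is uniformly within $O_K(1/q)$ of a polynomial of degree $q$. This polynomial is bounded on the cube, so its Chebyshev expansion shows that the absolute values of its coefficients sum to $e^{O_K(q)}$.

*Fact 3* [2]. Given vectors $v_y$ of norm at most one, the Gram–Schmidt walk produces in polynomial time random signs $\chi_y$ such that $\sum_y\chi_y\langle a,v_y\rangle$ is $\sqrt{40}\,\|a\|$-subgaussian for every $a$.

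*Fact 4* [21]. Let $|\cdot|$ be a seminorm on a Euclidean space and $G$ a standard Gaussian vector. For $b\ge1$, the Euclidean unit ball is covered by $2^b$ seminorm balls of radius $C\,\mathbb E|G|/\sqrt b$.

*Fact 5* [7]. If $X_x-X_{x'}$ is $\mathsf d(x,x')$-subgaussian for all $x,x'\in T$, then with probability at least $1-2e^{-u^2}$,
$$\sup_{x,x'}|X_x-X_{x'}|\le C\big(\gamma_2(T,\mathsf d)+u\,\mathrm{diam}(T,\mathsf d)\big).$$

## 5 Halving for a single dictionary query

Giving $y$ weight $w$ is equivalent to replacing it by $\sqrt w\,y$. Whenever we scale $y$, we scale $p_y$ and $r_y$ with it. The objects $W$, $V_i$ and $\Delta$ stay fixed. We read $0/0$ as $0$.

**Algorithm 1** `Halve`$(Y,\sigma,n_*)$

*Input:* signals $Y$, numbers $\sigma$ as in (1), and a power of two $n_*$.
*Output:* a weighted subset of $Y$ of size at most $n_*$.

1. If $|Y|\le n_*$, return $Y$. Otherwise let $n$ be the least power of two with $n\ge3|Y|$.
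2. Choose positive integers $m_y\ge\frac n3\big(\frac{\sigma(y)}\alpha+\frac{\|r_y\|^2}{2\Delta}\big)$ with sum $n$. Let $Z$ contain $m_y$ copies of $y/\sqrt{m_y}$ for each $y$.
3. While $n>n_*$, draw signs on $Z$ as in Corollary 1 below. Keep the smaller sign class, scale it by $\sqrt2$, and pad it with zero vectors to size $n/2$. Call the result $Z$ and halve $n$.
4. Return the weighted subset represented by $Z$.

At every stage $|Z|=n$, and
$$\|r_y\|^2\le\frac{6\Delta}n,\qquad \mathrm{err}(y,D)\le\frac{3\alpha}n\,\mathrm{cost}(Y,D)\quad(y\in Z,\ D\in\mathcal D).\tag{4}$$
One round changes the cost of $D$ by $\pm\sum_{y\in Z}\chi_y\,\mathrm{err}(y,D)$.

A query may concentrate its cost on only about $n/\alpha$ signals. To obtain a nearly linear dependence on $\alpha$, the signed sum must be controlled by this number rather than by $n$. The first lemma isolates those signals using sets chosen before the query.

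**Lemma 1.** *Let $P$ be a multiset of at most $n$ vectors in $\mathbb R^s$. There is a family $\mathcal B$ of subsets of $P$, with each vector in $n^{o(1)}$ of them, that has the following property. If $f=\min_{j\le K}Q_j$ for positive semidefinite quadratic forms $Q_j$, and $\sum_{p\in P}f(p)\le1$, then $P$ is the disjoint union of $n^{o(1)}$ sets $B\in\mathcal B$ with*
$$|B|\max_Bf\le n^{o(1)}.$$

*Proof.* Put $R=\lceil e^{\sqrt{\ln n}}\rceil$. We build a tree that carries out $K$ Gaussian eliminations at once. A node consists of:

- a nonempty set $B\subseteq P$ and a level $\ell$ with $|B|\le nR^{-\ell}$;
- counters $i_1,\dots,i_K$;
- for each $p\in B$ and $j\le K$, a vector $p^j$ whose first $i_j$ coordinates vanish.

At the root, $B=P$, $\ell=i_j=0$ and $p^j=p$. A node is a leaf if some $i_j=s$.

At any other node, the *$j$-key* of $p$ is the absolute value of coordinate $i_j+1$ of $p^j$. Consider the sets
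$$\{p\in B:\ Q(p)\le\tau\text{ and the }j\text{-key of }p\text{ exceeds }\theta\},\tag{5}$$
over all $Q,\tau,j,\theta$. They have VC dimension $O_k(1)$. By the $\varepsilon$-net theorem [16], some $T\subseteq B$ of size $O_k(R^2)$ meets each of them that has more than $|B|/(2KR)$ elements.

For each $j$, the $j$-keys of $T$ cut the real line into intervals, closed on the right. Build a balanced binary tree on these intervals, and call the unions at its vertices *ranges*. A *cell* is a nonempty subset of $B$ obtained by prescribing a range for each of the $K$ keys. Every vector lies in $(\ln n)^{O_k(1)}$ cells. Each cell $B'$ gives the following children with set $B'$, which inherit all data not mentioned.

(a) If $|B'|\le nR^{-\ell-1}$, there is a child of level $\ell+1$.

(b) There is a child for each $j$ and each $v\in T$ whose $j$-key is at least every $j$-key in $B'$. In it, $p^j$ becomes $p^j-\lambda_pv^j$, where $|\lambda_p|\le1$ cancels the next coordinate, and $i_j$ increases by one.

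A path has at most $\sqrt{\ln n}$ steps of type (a) and at most $Ks$ steps of type (b). Hence each vector belongs to at most
$$(\ln n)^{O_k(\sqrt{\ln n})}R^{O_k(1)}=n^{o(1)}$$
leaves. Let $\mathcal B$ consist of the sets at the leaves.

Now fix $f$ and put $\tau_\ell=2R^{\ell+1}/n$. Call a node *good* if
$$\sqrt{Q_j(p-p^j)}\le(2^{i_j}-1)\sqrt{\tau_\ell}\qquad\text{for all }p\in B,\ j\le K.$$
The root is good. We claim that the set of a good node that is not a leaf is partitioned by $(\ln n)^{O_k(1)}$ good children.

Among the $v\in T$ with $Q_j(v)\le\tau_\ell$, let $v_j$ have the largest $j$-key $\theta_j$. If there is none, put $\theta_j=-\infty$. Split $(-\infty,\theta_j]$ and $(\theta_j,\infty)$ into $O_k(\ln n)$ ranges each. This partitions $B$ into $(\ln n)^{O_k(1)}$ cells.

If a cell lies at or below some $\theta_j$, take its child (b) with pivot $v=v_j$. Since $\sqrt{Q_j}$ is a seminorm, $\sqrt{Q_j(v^j)}\le2^{i_j}\sqrt{\tau_\ell}$. Thus the child is good.

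A vector above all the $\theta_j$ either has $f>\tau_\ell$, or lies in one of $K$ sets (5) that miss $T$. The number of such vectors is at most $1/\tau_\ell+|B|/(2R)\le nR^{-\ell-1}$. Every remaining cell therefore has a child (a), which is good because $\tau_{\ell+1}\ge\tau_\ell$. This proves the claim.

Iterating the claim partitions $P$ into $n^{o(1)}$ good leaves. At such a leaf, $p^j=0$ for some $j$ and all $p\in B$. So $f\le4^s\tau_\ell$ on $B$, and $|B|\max_Bf\le2\cdot4^sR$. ∎

Fix a stage $Z$ of the algorithm. For a dictionary $D$ and a number $c>0$, put
$$F(y)=\mathrm{err}(y,D)/c,\qquad f(y)=\mathrm{err}(p_y,D)/c,\qquad \rho=\sqrt{6/n}.$$
Call $(D,c)$ *admissible* if
$$c\ge\Delta,\qquad\sum_{y\in Z}f(y)\le18,\qquad\max_Zf\le18\alpha/n.$$
In this case $\|r_y\|\le\rho\sqrt c$.

**Lemma 2.** *There are vectors $b_y$, $y\in Z$, of norm at most one, such that every admissible pair has a representation $F(y)=\langle a,b_y\rangle+g(y)$ with*
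$$\|a\|\le n^{o(1)}\Big[\Big(\frac\alpha n\Big)^{\frac s{2s-2}}+\frac1{\sqrt n}\Big(\frac\alpha n\Big)^{\frac1{2s}}\Big],\qquad\|g\|_2=O_k\big(n^{-1/2}\ln^{-3/4}n\big).$$

*Proof.* Partition $Z$ according to the subspace $V_i$ containing $p_y$, and apply Lemma 1 to the vectors $p_y$ in each part. Order every resulting set $B$ twice by Fact 1: first using $p_y\in V_i$, and then using $(p_y,1)\in V_i\oplus\mathbb R$. A *block* is a dyadic interval of one of these orders. Each $y$ lies in $n^{o(1)}$ blocks.

*The vectors.* Fix a block $I$. Among the $p_y$ with $y\in I$, choose a basis of their span of maximum volume. By Cramer's rule, the coordinate vector $\lambda_y$ of $p_y$ has entries in $[-1,1]$. Define $\lambda'_y$ in the same way from the tensors $p_y\otimes p_y$. With $\tilde r_y=r_y/(\rho\sqrt\Delta)$, put
$$\psi_I(y)=\frac1{2s}\big(\lambda'_y,\ \lambda_y\otimes\tilde r_y,\ \tilde r_y\otimes\tilde r_y,\ \|\tilde r_y\|^2\big).$$
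Then $\|\psi_I(y)\|\le1$.

Say that a function on $I$ has *scale $M$* if it equals $\langle a,\psi_I(y)\rangle$ with $\|a\|=O_k(M)$. The following functions have scale $M$:

- a quadratic form in $p_y$ whose absolute value on $I$ is at most $M$;
- $\langle Ap_y,\tilde r_y\rangle$, if $A$ is linear and $\|Ap_y\|\le M$ on $I$;
- $M\|P_S^\perp\tilde r_y\|^2$.

For the first two, expand in the chosen bases, whose members come from $I$. For the third, use $\|P_S^\perp\tilde r\|^2=\|\tilde r\|^2-\langle P_S,\tilde r\otimes\tilde r\rangle$ and $\|P_S\|_F\le\sqrt s$.

Let $q=\lceil\ln^{3/4}n\rceil$. Concatenate $\psi_I(y)^{\otimes j}$ over all blocks $I$ and $0\le j\le q$, using zero when $y\notin I$. Dividing by a common factor $n^{o(1)}$ gives $b_y$.

Now fix an admissible pair and write $Q_S(v)=\|P_S^\perp v\|^2/c$. Lemma 1, applied to $f/18$, partitions $Z$ into $n^{o(1)}$ sets $B$. Their maxima $M_B=\max_Bf$ satisfy
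$$|B|M_B\le n^{o(1)},\qquad M_B\le18\alpha/n.\tag{6}$$

*Representing $f$.* Cut the first order of $B$ wherever the outcome of some comparison $Q_S(p_y)>Q_{S'}(p_y)$ changes. Split the pieces into blocks. This gives $n^{o(1)}|B|^{1-1/(s-1)}$ blocks. On each, $f$ is a single quadratic form and has scale $M_B$. By (6), $f=\langle a',b_y\rangle$ with
$$\|a'\|^2\le n^{o(1)}\sum_B|B|^{1-1/(s-1)}M_B^2\le n^{o(1)}(\alpha/n)^{s/(s-1)}.$$

*Representing $F-f$.* Let $\mu$ range over the $O(\ln n)$ numbers $\rho,2\rho,4\rho,\dots$ that are at most $10$. Cut the second order of $B$ wherever the outcome of any comparison
$$Q_S(p_y)>Q_{S'}(p_y),\qquad Q_S(p_y)>\mu^2,\qquad Q_S(p_y)>Q_{S'}(p_y)+8\rho\mu$$
changes. Each is a sign condition on a quadratic form in $(p_y,1)$. We obtain $n^{o(1)}|B|^{1-1/s}$ blocks, on each of which the following are constant:

- a support $S_0$ with $f(y)=Q_{S_0}(p_y)$;
- the least $\mu$ with $f(y)\le\mu^2$, which satisfies $\mu^2\le4f(y)+\rho^2$;
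- the family $\mathcal S=\{S:Q_S(p_y)-f(y)\le8\rho\mu\}$.

If $S$ is optimal for $y$, two triangle inequalities give $\sqrt{Q_S(p_y)}\le\sqrt{f(y)}+2\rho$. Since $\rho\le\mu$, this implies $S\in\mathcal S$. For any $S\in\mathcal S$, we have $Q_S(p_y)\le9\mu^2$ and
$$Q_S(y)-f(y)=(Q_S-Q_{S_0})(p_y)+\frac2c\langle P_S^\perp p_y,r_y\rangle+Q_S(r_y).$$
The three terms have absolute values at most $8\rho\mu$, $6\rho\mu$ and $\rho\mu$. Each has scale $\rho\mu$, by the list above and $\Delta\le c$. Hence $u_S=(Q_S(y)-f(y))/(15\rho\mu)$ lies in $[-1,1]$ and has scale $1$, and on the block
$$F-f=15\rho\mu\min_{S\in\mathcal S}u_S.$$

Replace the minimum by the polynomial of Fact 2, and let $g$ be the resulting error. Then
$$\|g\|_2^2\le O_k(q^{-2})\,\rho^2\sum_y\big(4f(y)+\rho^2\big)=O_k\big(1/(nq^2)\big).$$
A monomial of degree $j$ in the $u_S$ is a linear functional of $\psi_I(y)^{\otimes j}$ of norm $e^{O_k(j)}$. Moreover, $e^{O_k(q)}=n^{o(1)}$. By (6), $F-f-g=\langle a'',b_y\rangle$ with
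$$\|a''\|^2\le n^{o(1)}\sum_B|B|^{1-1/s}\rho^2(4M_B+\rho^2)\le n^{-1+o(1)}(\alpha/n)^{1/s}.$$
Take $a=a'+a''$. ∎

**Corollary 1.** *Fix $\zeta>0$ and suppose that $\alpha\le n^{1-\zeta}$. There are random signs $\chi_y$ such that $\sum_y\chi_yh(y)$ is $C\|h\|_2$-subgaussian for every $h:Z\to\mathbb R$, and $\sum_y\chi_yF(y)$ is $\xi$-subgaussian for every admissible pair, where*
$$\xi=n^{o(1)}(\alpha/n)^{s/(2s-2)}+O_{k,\zeta}\big(n^{-1/2}\ln^{-3/4}n\big).$$

*Proof.* Apply Fact 3 to $(b_y,e_y)/\sqrt2$, where $(e_y)$ is the standard basis of $\mathbb R^Z$. Test against $\sqrt2\,(0,h)$ and $\sqrt2\,(a,g)$. The second term in the bound on $\|a\|$ is at most $n^{-1/2-\zeta/(2s)+o(1)}$, so it is absorbed. ∎

## 6 Coreset for all dictionary queries

**Theorem 1.** *Let $2\le s\le k$, $0<\varepsilon<1$ and $\eta>0$. Suppose that $Y\subset\mathbb R^d$ and $\mathcal D\subseteq\mathbb R^{d\times k}$ satisfy (1). For some power of two*
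$$n_*\le C\,\frac{ks\ln^3k}{\varepsilon^2}+C_{k,\eta}\big(\alpha\,\varepsilon^{-2+2/s}\big)^{1+\eta},$$
*Algorithm 1 returns an $\varepsilon$-coreset for $\mathcal D$ with probability at least $1-\varepsilon$. For fixed $k$, it uses $\mathrm{poly}(|Y|,d)$ arithmetic operations and singular value decompositions.*

We will divide the queries into $n^{O_k(1)}$ classes. The union bound over the classes costs a factor $O_k(\sqrt{\ln n})$, which the gain $\ln^{-3/4}n$ in Corollary 1 outweighs. Within a class we use the following estimate.

**Lemma 3.** *Let $\Sigma$ be a positive semidefinite $d'\times d'$ matrix, let $h\ge1$, and let $G$ be a standard Gaussian $d'\times k$ matrix. Suppose that a seminorm on $\mathbb R^{d'\times k}$ satisfies*
$$|O|\le\|\Sigma^{1/2}O\|_F,\qquad\mathbb E|\Pi G|^2\le h\,\mathrm{tr}(\Pi\Sigma)$$
*for all matrices $O$ and orthogonal projections $\Pi$. In this seminorm, the Frobenius unit ball has $\gamma_2\le C\sqrt{h\,\mathrm{tr}\,\Sigma}\,\ln k$.*

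*Proof.* Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Sigma$. For $j\ge0$, let $\Pi_j$ project onto the eigenvectors with indices in $[k^j,k^{j+1})$. Put $\mu_j=\mathrm{tr}(\Pi_j\Sigma)+k^j\lambda_{k^j}$. Monotonicity of the eigenvalues gives $\sum_j\mu_j\le3\,\mathrm{tr}\,\Sigma$.

Let $U_j$ be the Frobenius unit ball of $\{O:\Pi_jO=O\}$, a space of dimension at most $k^{j+2}$. For each $t\ge0$, we cover $U_j$ by seminorm balls of a radius $\delta_{t,j}$.

If $2^t<k^j$, use the single center $0$ and $\delta_{t,j}=\sqrt{\mu_j/k^j}$. Otherwise put $b_{t,j}=\min\{2^t,\sqrt{2^tk^{j+2}}\}$. Apply Fact 4, and then cover each ball by smaller ones using the volume bound. This gives $4^{b_{t,j}}$ balls of radius
$$\delta_{t,j}=C\sqrt{h\mu_j/b_{t,j}}\;2^{-b_{t,j}/k^{j+2}}.$$

In the sum $\sum_t2^{t/2}\delta_{t,j}$, the terms with $2^t<k^j$ total at most $C\sqrt{\mu_j}$. There are $O(\ln k)$ terms with $k^j\le2^t\le k^{j+2}$, each at most $C\sqrt{h\mu_j}$. A term with $2^t=w^2k^{j+2}$ and $w>1$ is at most $C\sqrt{h\mu_j}\,\sqrt w\,2^{-w}$. Therefore
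$$\sum_t2^{t/2}\delta_{t,j}\le C\sqrt{h\mu_j}\,\ln k.$$

Let $T_t$ consist of all sums $\sum_{j:k^j\le2^t}\nu_jO_j$, where $O_j$ is a center of the corresponding cover and $\nu_j\in(0,1]$ is a multiple of $2^{-j}$. Since $\sum_jb_{t,j}\le C2^t$, we have $\log_2|T_t|\le C2^t$.

Given $\|O\|_F\le1$, choose the least permitted $\nu_j\ge\|\Pi_jO\|_F$. Then $\sum_j\nu_j^2\le5$. By Cauchy–Schwarz,
$$\sum_t2^{t/2}\mathrm{dist}(O,T_t)\le\sum_j\nu_j\sum_t2^{t/2}\delta_{t,j}\le C\sqrt{h\,\mathrm{tr}\,\Sigma}\,\ln k.$$
Moving the points of $T_t$ into the ball at most doubles these distances. Shifting $t$ by a constant gives the required cardinalities. The initial terms this creates are bounded by the diameter, which is at most $2\sqrt{\mathrm{tr}\,\Sigma}$. ∎

**Lemma 4.** *Suppose that $\alpha\le n^{1-\zeta}$ and $n\ge n_0(k,\zeta)$. With probability at least $1-1/n$, the signs of Corollary 1 satisfy, for all admissible pairs,*
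$$\Big|\sum_{y\in Z}\chi_yF(y)\Big|\le C\sqrt{\frac{ks\ln^3k}n}+n^{o(1)}\Big(\frac\alpha n\Big)^{\frac s{2s-2}}.$$

*Proof.* Every dictionary can be written as $D=(I_W\oplus O)E$, where $E$ is a dictionary in $W\oplus\mathbb R^k$ and $O:\mathbb R^k\to W^\perp$ is an isometry. Since $p_y\in W$, both $f$ and admissibility depend only on $(E,c)$. In this proof, $P_S$ refers to $E$.

Write $y=x+z$ with $x\in W$ and $z\perp W$. Then $F(y)=\Phi_y(O^Tz)$, where for $u\in\mathbb R^k$ with $\|u\|\le\|z\|$,
$$\begin{aligned}c\,\Phi_y(u)&=\|z\|^2-\|u\|^2+\min_S\|P_S^\perp(x+u)\|^2\\&=\min_S\big[\|z\|^2+\|P_S^\perp x\|^2+2\langle P_S^\perp x,u\rangle-\|P_Su\|^2\big].\end{aligned}\tag{7}$$

Put $L_y=\sqrt{f(y)}+2\rho$. Both $\|x+u-p_y\|$ and $\|u\|$ are at most $\|r_y\|\le\rho\sqrt c$. So a minimizer in (7) belongs to $\mathcal S_y=\{S:\|P_S^\perp x\|\le\sqrt c\,L_y\}$. It follows that $0\le\Phi_y\le C$ and $|\Phi_y(u)-\Phi_y(u')|\le N_y(u-u')$, for the seminorm
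$$N_y(v)=\frac2c\Big(\max_{S\in\mathcal S_y}|\langle P_S^\perp x,v\rangle|+\|z\|\max_S\|P_Sv\|\Big).$$
For a standard Gaussian $G\in\mathbb R^k$, Gaussian concentration and a union bound over the $K\le k^s$ supports give the second of the estimates
$$N_y(v)\le\frac{4L_y}{\sqrt c}\|v\|,\qquad\mathbb EN_y(G)^2\le C\,s\ln k\,\frac{L_y^2}c.\tag{8}$$
The first is immediate from the definition.

*Few classes.* For each $y$, fix a net of the ball $\|u\|\le\|z\|$ with mesh $\|z\|/n^2$ and $n^{O(k)}$ points. For every $y$, every net point and every $S$, compare the bracket in (7), divided by $c$, with all multiples of $n^{-2}$ in $[0,C]$.

These are $n^{O_k(1)}$ linear inequalities in the $O_k(1)$ entries of $1/c$ and the matrices $P_S/c$. Their outcomes split the admissible pairs $(E,c)$ into $n^{O_k(1)}$ classes. By (8), two members of a class have functions $\Phi_y$ that differ by $O(n^{-2})$ everywhere. Up to an error $O(1/n)$ in the signed sum, it suffices to treat one representative of each class, together with all $O$.

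*One class.* Fix a representative, and write $F_O$ for the function $F$ given by $O$. Put
$$|O|^2=\sum_yN_y(O^Tz_y)^2,\qquad\Sigma=\frac{16}c\sum_yL_y^2\,z_yz_y^T.$$
Then $\|F_O-F_{O'}\|_2\le|O-O'|$ and $\mathrm{tr}\,\Sigma\le16\rho^2\sum_yL_y^2\le C/n$. By (8), Lemma 3 applies with $h=Cs\ln k$. An isometry has Frobenius norm $\sqrt k$, so the set of isometries has $\gamma_2\le C\sqrt{ks\ln^3k/n}$.

By Corollary 1, the process $X_O=\sum_y\chi_yF_O(y)$ has subgaussian increments for the pseudometric $C\min\{|O-O'|,\xi\}$. Each $X_O$ is also $\xi$-subgaussian. Fact 5 gives
$$\sup_O|X_O|\le C\sqrt{ks\ln^3k/n}+Cu\xi$$
with probability at least $1-4e^{-u^2}$.

Take $u=O_k(\sqrt{\ln n})$, large enough for a union bound over all classes. The second term of $\xi$ contributes $O_{k,\zeta}(n^{-1/2}\ln^{-1/4}n)$, which is at most $n^{-1/2}$ when $n\ge n_0$. ∎

*Proof of Theorem 1.* Let $n_*$ be the least power of two exceeding (2), with sufficiently large constants. Put $\zeta=\eta/(1+\eta)$. For $n\ge n_*$ we have $\alpha/n\le\varepsilon^{2-2/s}n^{-\zeta}$. Hence Lemma 4 applies in every round, and its bound is at most
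$$C\sqrt{ks\ln^3k/n}+\varepsilon\,n^{-\zeta/2+o(1)}.$$
Over the powers of two $n>n_*$, these bounds sum to at most $\varepsilon$. The failure probabilities sum to at most $1/n_*\le\varepsilon$. Assume that no round fails.

Fix $D\in\mathcal D$ and let $c=\mathrm{cost}(Y,D)$. If $c=0$, every weighted subset is exact. Otherwise, suppose that $\mathrm{cost}(Z,D)\le2c$ at the start of a round, as holds initially. Since $\mathrm{err}(p_y,D)\le2\,\mathrm{err}(y,D)+2\|r_y\|^2$, (3) and (4) show that $(D,c)$ is admissible. The round therefore changes the cost by at most $c$ times the bound above. By induction, $|\mathrm{cost}(Z,D)-c|\le\varepsilon c$ throughout.

It remains to bound the running time for fixed $k$. Tuples of $K$ quadratic forms on $W$ induce $|Y|^{O_k(1)}$ partitions of the projected signals. We find the $V_i$ by enumerating these partitions and fitting a subspace to each part. The nets and orders are computable in polynomial time [5, 16], and the maximum-volume bases are found by enumeration. Finally, the walk needs only the Gram matrix of the $b_y$. This is obtained from $\langle\psi^{\otimes j},\psi'^{\otimes j}\rangle=\langle\psi,\psi'\rangle^j$. ∎

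**Corollary 2.** *Under (1), for every $\eta>0$ there is an $\varepsilon$-coreset of size*
$$C\,ks\ln^3k/\varepsilon^2+C_{k,\eta}\,\alpha^{s+\eta}.$$
*Moreover, for every $Y$ and $D_0$, some weighted subset of size $C\,ks\ln^3k/\varepsilon^2+C_k$ preserves the cost of all $k$-atom dictionaries satisfying (ii), up to the additive error $\varepsilon\,\mathrm{cost}(Y,D_0)$.*

*Proof.* Apply Theorem 1 with a small $\eta'$, and put $\theta=(1-1/s)(1+\eta')<1$. The first claim follows from $A\varepsilon^{-2\theta}\le\varepsilon^{-2}+A^{1/(1-\theta)}$.

The proof of Theorem 1 gives error $\varepsilon c$ for any $c\ge\mathrm{cost}(Y,D)$ such that $\mathrm{err}(y,D)\le\sigma(y)c$ for all $y$. For the second claim, take $c=\mathrm{cost}(Y,D_0)$, $\sigma(y)=\mathrm{err}(y,D_0)/c$ and $\alpha=1$. ∎

## 7 Our coresets vs. the smallest possible

**Theorem 2.** *Let $s\ge2$, $k\ge4s$, $\alpha\ge5$ and $0<\varepsilon\le\varepsilon_s$, where $\varepsilon_s>0$ depends only on $s$. For each of the following bounds, there is an instance satisfying (i) and (ii) in which every $\varepsilon$-coreset has at least that size:*

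*(a) $\Omega(ks\,\varepsilon^{-2})$, with an absolute constant;*

*(b) $\Omega_s(\alpha\,\varepsilon^{-2+2/s})$.*

**Limiting instances.** Divide the coordinates into *hard* and *soft* ones. Multiply the hard coordinates of all signals and atoms by $H$, and let $H\to\infty$. For each support, this is the penalty limit of a least-squares problem. So $\mathrm{err}(y,D)$ tends to the least squared distance in the soft coordinates, taken over the $s$-sparse combinations that match the hard part of $y$ exactly.

It suffices to work with limits of error vectors, provided that (i) and (ii) hold with slack and each signal has positive error for some query. The last condition bounds the weights of any coreset. Coresets of a given size for the approximating instances then have a subsequence converging to a coreset for the limit. An infinite query family is approached through increasingly dense finite subfamilies.

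*Proof of (a).* We first find an absolute $\delta>0$ and integers $h_1,\dots,h_s,T$ such that the code
$$\mathcal C=\Big\{a\in\{\pm1\}^s:\sum_ih_ia_i=T\Big\}$$
has Hamming distance at least $\delta s$, and realizes every sign pattern on some set $J$ of at least $\delta s$ coordinates.

For bounded $s$, take $h_i=T=0$. For large $s$, choose the $h_i\in[1,2^{s/2}]$ greedily, each avoiding all signed sums of at most $\delta s$ predecessors. This is possible for small $\delta$, and it ensures the distance. Some $T$ gives $|\mathcal C|\ge2^{s/2}/(3s)>\sum_{i\le\delta s}\binom si$. The Sauer–Shelah lemma then supplies $J$.

Let $M\ge s$. For $b\in J$ and $m\le M$, the signal $y_{b,m}$ has hard part $(\mathbf 1,T)\in\mathbb R^s\oplus\mathbb R$ and soft part $(e_b,e_m)\in\mathbb R^s\oplus\mathbb R^{M+2s}$.

A query is specified by codewords $a^1,\dots,a^M$. For $w\in\{\pm1\}^s$, write $v(a,w)=(w,a\circ w)$, where $\circ$ is the entrywise product. Choose $w^m$ so that the matrix with rows $v^m=v(a^m,w^m)$ has operator norm at most $C_0\sqrt M$, with $C_0$ absolute. A random choice works with positive probability, because each half of this matrix has independent uniform signs. Complete the rows $v^m/(C_0\sqrt M)$ to an isometry $U:\mathbb R^{2s}\to\mathbb R^{M+2s}$.

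The dictionary has $4s$ atoms, indexed by $i\le s$ and $a_i,w_i\in\{\pm1\}$, with
$$\text{hard part }(e_i,\ h_ia_i),\qquad\text{soft part }\Big(\frac{a_ie_i}{\sqrt s},\ \frac{w_i\,U(e_i+a_ie_{s+i})}{\sqrt{2s}}\Big).$$
An $s$-sparse combination that matches the hard part must use one atom for each $i$, with coefficient one, and must have $a\in\mathcal C$. With $\gamma=\sqrt{2s/M}/C_0$, the limiting error of $y_{b,m}$ is therefore
$$\min_{a\in\mathcal C,\,w}\Big[4-\frac{2a_b}{\sqrt s}-2\gamma\,\frac{\langle v(a,w),v^m\rangle}{2s}\Big].$$

Choose $M=\Theta(s/\varepsilon^2)$ with $16\varepsilon\le\delta\gamma\le32\varepsilon$. For small $\varepsilon$ we have $\gamma\le1/(4\sqrt s)$. Then the minimizer has $a_b=1$, and the error lies in $(2,4)$.

Put $\theta=4-2/\sqrt s-2\gamma$. If $a^m_b=1$, the error is exactly $\theta$. Otherwise the minimizer has $a\ne a^m$, so $v(a,w)$ and $v^m$ differ in at least $\delta s$ places. The error is then at least $\theta+2\delta\gamma$.

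Take $\lfloor k/(4s)\rfloor$ copies of this construction in orthogonal coordinates, and pad the dictionaries with zero atoms. There are $\Omega(ks/\varepsilon^2)$ signals. Let $D_0$ have one atom per copy, with hard part $(\mathbf 1,T)$ and a soft part of norm $\sqrt2$ orthogonal to the signals. All its errors equal $4$, so (i) and (ii) hold with slack.

Consider a weighted subset containing at most half of the signals. By the choice of $J$, one query has error $\theta$ everywhere. Another has error $\theta$ on the subset and at least $\theta+2\delta\gamma$ elsewhere. The subset assigns the same cost to both. Their true costs have ratio at least $1+\delta\gamma/4>(1+\varepsilon)/(1-\varepsilon)$, so the subset is not an $\varepsilon$-coreset. ∎

*Proof of (b).* We first show that, on a finite set of nonzero vectors $y\in\mathbb R^s$, any function $\min_{g\le q}\|A_gy\|^2$ with all $A_g\ne0$ is a limit of errors of dictionaries with $qs$ atoms.

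Give each signal hard part $y$ and soft part zero. Choose generic vectors $\omega$ and $u_j$ in $\mathbb R^s$. Group $g$ has $s$ atoms, with hard parts $\omega+\beta u_j$ and soft parts $A_g(\omega+\beta u_j)$. Different groups use different $u_j$ and orthogonal soft coordinates. For small $\beta>0$, the support consisting of group $g$ has error $\|A_gy\|^2$.

Now consider $s$ atoms from more than one group, with coefficients $x_j$ that match $y$. The variables $t=\sum x_j$ and $\xi_j=\beta x_j$ satisfy
$$t\omega+\sum_j\xi_ju_j=y,\qquad\sum_j\xi_j=\beta t.$$
This system is nonsingular at $\beta=0$. In its solution there, the sum of the $\xi_j$ over a participating group is nonzero. Otherwise $y$ would lie in the span of $\omega$ and $s-2$ differences of the $u_j$, which genericity excludes. Since $A_g\omega\ne0$, the soft part in that group diverges as $\beta\to0$. Mixed supports thus disappear in the limit, as required.

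Put $m=s-1$, $A=\lfloor\alpha/5\rfloor$ and $X=\{1,\dots,t\}^m$, for an integer $t\ge2$ chosen below. For $i\le A$, *cluster $i$* consists of the vectors
$$y_{i,x}=\big(L^i,\ L^{-i}e_1+L^{-2A}x\big)\in\mathbb R\oplus\mathbb R^m,\qquad x\in X.$$
Every affine function $\ell(x)$ is the restriction to cluster $i$ of a linear form $\tilde\ell(y)$. As $L\to\infty$, the function
$$\min\{(L^{-i}y_1)^2,\ (2L^iy_2)^2,\ \tilde\ell(y)^2\}$$
tends to $\min\{1,\ell(x)^2\}$ on cluster $i$ and to zero on the other clusters. It uses $3s\le k$ atoms. For $D_0$, use $\min_{i\le A}(L^{-2i}y_1^2+L^{2i}y_2^2)$, which tends to $2$ on every signal.

Let $\phi(u)=\max\{0,1-u^2\}$ and $w=1/(\pi\sqrt m)$. Our queries are those whose errors on one cluster are
$$1-\phi\big((\langle\vartheta,x\rangle-\tau)/w\big),\qquad\|\vartheta\|=1,\ \tau\in\mathbb R.$$
Some coordinate of $\vartheta$ exceeds $2w$ in absolute value. Each grid line in that direction has at most one point where $\phi\ne0$. Every query therefore costs at least $|X|/2$, and (i) and (ii) hold with slack.

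Suppose that an $\varepsilon$-coreset omits at least half of some cluster. Write its weights there as $1+\chi_x$, so that $\sum_x\chi_x^2\ge|X|/2$. Taking $\tau$ large gives $|\sum_x\chi_x|\le\varepsilon|X|$. Consequently
$$\Psi(\vartheta,\tau)=\sum_x\chi_x\,\phi\big((\langle\vartheta,x\rangle-\tau)/w\big)$$
satisfies $|\Psi|\le2\varepsilon|X|$. It vanishes unless $|\tau|=O_s(t)$, so $\iint\Psi^2\,d\tau\,d\vartheta=O_s(t\varepsilon^2|X|^2)$.

On the other hand, let $\hat\chi(\xi)=\sum_x\chi_xe^{-\mathrm i\langle\xi,x\rangle}$. Plancherel's identity in $\tau$, followed by polar coordinates, gives
$$\iint\Psi^2\,d\tau\,d\vartheta=\frac{w^2}\pi\int_{\mathbb R^m}|\hat\chi(\xi)|^2\,\hat\phi(w\|\xi\|)^2\,\|\xi\|^{1-m}\,d\xi.$$
On $[-\pi,\pi]^m$ we have $w\|\xi\|\le1$, and hence $\hat\phi(w\|\xi\|)\ge\frac43\cos1$. By Parseval's identity on this cube, the right side is $\Omega_s(\sum_x\chi_x^2)=\Omega_s(|X|)$.

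Comparing the two estimates gives $t^s=\Omega_s(\varepsilon^{-2})$. This fails for $t=\lfloor c_s\varepsilon^{-2/s}\rfloor$ with a small constant $c_s>0$. For this $t$, every coreset keeps at least half of every cluster. Its size is at least $At^{s-1}/2=\Omega_s(\alpha\,\varepsilon^{-2+2/s})$. ∎

**Size of an independent sample.** In the last construction, let $\alpha\ge10$ and keep one signal per cluster, together with the queries that isolate these signals. Every weight must then be $1\pm O(\varepsilon)$. Under any sampling distribution, some signal has probability at most $1/A$. With the usual inverse-probability weighting, its weight is a binomial count divided by its mean. Success with probability $3/4$ forces this mean to be $\Omega(\varepsilon^{-2})$, and so requires $\Omega(\alpha/\varepsilon^2)$ draws. Thus no sharper analysis of the algorithm in [10] can bring its number of draws down to (2).

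## 8 Conclusions

For fixed $s\ge2$ and $k\ge4s$, the optimal coreset size under the hypotheses of [10] is $\varepsilon^{-2}+\alpha\,\varepsilon^{-2+2/s}$, up to constants and an arbitrarily small power in the second term. Once $\varepsilon$ is polynomially smaller than $\alpha^{-s/2}$, the quality of the initial dictionary no longer affects the leading term.

Three questions remain open: whether $\eta$ can be removed, how much of the factor $\ln^3k$ is necessary, and whether the second term can have a coefficient polynomial in $k$.
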